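\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-Free Internal Regret: Minimax Rates, Sparse Swaps, and a Trade-off with External Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the expert problem, internal regret is the most that the learner could have saved by replacing one expert with another in all of her plays. With $d$ experts and $T$ rounds, the known upper and lower bounds have been $\order(\sqrt{T\log d})$ and $\Omega(\sqrt T)$ for two decades, and the former is sometimes quoted as optimal. We show that the logarithm is unnecessary: a simple algorithm has internal regret at most $2\sqrt T$ for every $d$, and the minimax rate is $\Theta(\min\{T/d,\sqrt T\})$. We then pair the prior over transformations of \citet{hait2025} with one generated by the learner's own play. The latter yields the minimax rate $\Theta(\min\{kT/d,\sqrt{kT\log(2k)}\})$ for sampled actions against transformations that move at most $k$ experts. Removing the logarithm has a price, which we determine up to constants: for $\sqrt T\le X\le\sqrt{T\log d}$, the best external regret compatible with internal regret of order $X$ is $\Theta(T\log d/X)$. Hence no algorithm is minimax optimal for both notions. In games, our bounds give convergence to pairwise correlated equilibria at a rate independent of the number of actions.
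\end{abstract}

\section{Introduction}

In the expert problem \citep{freund1997}, a learner chooses a distribution $p_t$ over $d$ experts in each of $T$ rounds and then sees an adversarial loss vector $\ell_t\in[0,1]^d$. Her \emph{external regret} compares her loss with that of the best fixed expert, and its minimax rate is $\Theta(\sqrt{T\log d})$. Her \emph{internal regret},
\[
\max_{i,j\in[d]}\ \sum_{t=1}^T p_{t,i}(\ell_{t,i}-\ell_{t,j}),
\]
measures the gain from the best rule of the form ``play $j$ in place of $i$''. It is the basic notion behind calibration and convergence to correlated equilibria \citep{foster1999,hart2000}.

Exponential weights over the $d(d-1)$ rules gives internal regret $\order(\sqrt{T\log d})$ \citep{cesa2003,stoltzlugosi2005}. By analogy with external regret, this bound is sometimes described as minimax optimal, for instance by \citet[Section~2]{hait2025}. However, the best lower bound that we know of is the $\Omega(\sqrt T)$ bound of \citet{stoltz2005} for long horizons. This leaves a basic question open: \emph{does the minimax internal regret grow with the number of experts?}

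Closely related is the work of \citet{hait2025} on a different problem, that of adapting to the complexity $c_\phi$ of a comparator $\phi:[d]\to[d]$. They put a prior on all transformations, mix the stochastic matrices proposed by several learners, and only then compute a stationary distribution. The resulting regret is $\order(\sqrt{c_\phi T\log d})$, whereas the lower bound that they discuss is $\Omega(\sqrt{c_\phi T\log c_\phi})$. No fixed prior can bring their analysis below $\log d$, since some single swap has prior mass $\order(1/d^2)$. We show that a prior generated by the learner's own play can. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:internal}, we answer the question in the negative. Internal regret $2\sqrt T$ is efficiently achievable for all $d$ and $T$, and the minimax rate is $\Theta(\min\{T/d,\sqrt T\})$ for $T\ge d$. The proof rests on an inequality for stationary distributions that replaces the union bound over swaps.

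\item In Section~\ref{sec:prior}, we combine this mechanism with the prior of \citet{hait2025}. One algorithm then has regret $\order(\sqrt{kT\log(2k)}+k\log d)$ against every transformation that moves $k$ experts, for all $k$ at once. For sampled actions and $T\ge d\log(2d)$, we determine the minimax rate for every $k\in[d]$.

\item In Section~\ref{sec:tradeoff}, we show that the product of internal and external regret is $\Theta(T\log d)$ along their Pareto frontier, and that our algorithm attains every point of it. The guarantee of \citet{hait2025} is one endpoint: $\sqrt{T\log d}$ is the best internal regret \emph{among algorithms with optimal external regret}.

\item In Section~\ref{sec:games}, we deduce that $N$ uncoupled players reach a pairwise $\eps$-correlated equilibrium in $\order(\log N/\eps^2)$ rounds, however many actions they have.
\end{itemize}

\paragraph{Related Work}
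See \citet[Chapters~4 and~7]{cesa2006} for background on internal regret. Playing a stationary distribution of the gradient of a potential goes back to \citet{foster1999}, \citet{hart2000} and \citet{cesa2003}. The usual analysis of a polynomial potential of fixed degree gives a bound polynomial in $d$. For swap regret, \citet{blum2007} proved the bound $\order(\sqrt{dT\log d})$. \citet{ito2020} matched it for sampled actions when $d\log d\lesssim T\lesssim d^{3/2}/\log d$, and \citet{dagan2024} and \citet{peng2024} showed that mixed strategies behave differently. Bounds that adapt to the sparsity of the comparator were introduced by \citet{lu2025} and sharpened by \citet{hait2025}, whose $\order(\sqrt{kT\log d})$ is the best previous bound that we know of for $k$ moved experts.

Our second algorithm uses several familiar devices: the Prod update \citep{cesa2007}, weighting learners by their learning rates \citep{gaillard2014,koolen2015}, and a bonus for rarely played actions as in Exp3.P \citep{auer2002}. Its weight-dependent learning rates resemble those of \citet{audibert2009}, and its reuse of past play as a prior resembles \citet{bousquet2002}. Our lower bounds borrow dummy experts from \citet{hait2025}, retiring experts from \citet{blum2007} and \citet{ito2020}, and a tree of experts from \citet{dagan2024} and \citet{peng2024}.

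\section{Preliminaries}\label{sec:prelim}

\paragraph{General Notations}
We write $[d]=\{1,\dots,d\}$ and $y_+=\max\{y,0\}$, and $e_i$ is the $i$-th basis vector. Logarithms are natural unless a base is shown, asymptotic notation hides only absolute constants, and $d\ge2$ throughout. A \emph{random sign} is uniform on $\{-1,1\}$.

Given \emph{rates} $\lambda_{ij}\ge0$ for $i\ne j$, a distribution $p$ on $[d]$ is \emph{stationary for $\lambda$} if $\sum_{i\ne j}p_i\lambda_{ij}=p_j\sum_{i\ne j}\lambda_{ji}$ for every $j$. Equivalently,
\begin{equation}\label{eq:stat}
\sum_{i,j:\,i\ne j}\lambda_{ij}\,p_i\,(y_i-y_j)=0\qquad\text{for all }y\in\R^d.
\end{equation}
Such a $p$ always exists: take a stationary distribution of a stochastic matrix whose off-diagonal entries are proportional to $\lambda$.

\paragraph{Expert Problem and Regret Notions}
In round $t$, the learner chooses $p_t$, and the adversary, who knows $p_t$ and the past, chooses $\ell_t\in[0,1]^d$. The learner's play is $x_t=p_t$ in the \emph{mixed model}, and $x_t=e_{I_t}$ with $I_t\sim p_t$ in the \emph{sampled model}. She then observes $\ell_t$. We write $\E_t$ for the expectation given the past, $p_t$ and $\ell_t$, so that $\E_t[x_t]=p_t$. Results hold in both models unless stated otherwise. In the mixed model our algorithms are deterministic, and their guarantees hold for every loss sequence. The horizon $T$ is known.

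For experts $i,j$ and a transformation $\phi:[d]\to[d]$, define
\[
r_{t,ij}=x_{t,i}(\ell_{t,i}-\ell_{t,j}),\qquad R_{t,ij}=\sum_{s\le t}r_{s,ij},\qquad r_t(\phi)=\sum_{i}r_{t,i\phi(i)},\qquad \Reg(\phi)=\sum_{t\le T}r_t(\phi).
\]
Let $k_\phi=|\{i:\phi(i)\ne i\}|$ and $\Reg_k=\max_{\phi:k_\phi\le k}\Reg(\phi)\ge0$. Then $\Int=\Reg_1$ is the internal regret and $\Reg_d$ is the swap regret. The external regret $\Ext$ is the maximum of $\Reg(\phi)$ over constant maps. The minimax value $V_k(d,T)$ is the infimum over learners of the supremum over adversaries of $\E[\Reg_k]$.

The \emph{round-robin} learner, who cycles through the experts, has $\Reg_k\le k\lceil T/d\rceil$. This explains the term $kT/d$ in our rates.

\paragraph{A Prior over Transformations}
The complexity measure of \citet{lu2025} is $c_\phi=\min\{k_\phi,\ d+1-\max_j|\phi^{-1}(j)|\}$. It equals $1$ for single swaps and for constant maps.

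\begin{definition}[prior of \citealp{hait2025}]\label{def:prior}
Let $\phi_0$ be the identity with probability $1/2$, and a uniformly random constant map otherwise. Independently for each $i$, let $\phi(i)=\phi_0(i)$ with probability $1-1/d$, and otherwise let $\phi(i)$ be uniform over the other $d-1$ experts. We denote the law of $\phi$ by $\pi$.
\end{definition}

Given $\phi_0$, a map that differs from it in $k$ places has probability at least $(1-1/d)^d d^{-2k}\ge d^{-2k}/4$. As in \citet{hait2025}, it follows that
\begin{equation}\label{eq:prior}
\pi(\phi)\ge d^{-2c_\phi}/8\qquad\text{for every }\phi.
\end{equation}

\section{Achieving Dimension-Free Internal Regret via a Flow Inequality}\label{sec:internal}

The classical analysis treats the $d(d-1)$ swaps as unrelated experts. But the regret of the swap $i\to j$ changes only while the learner plays $i$. If many swaps out of $i$ have large weight, the stationary distribution drains mass from $i$, unless the swaps into $i$ have much larger weight still. The following lemma quantifies this effect.

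\begin{lemma}[flow inequality]\label{lem:flow}
If $p$ is stationary for $\lambda$, then
\[
\sum_{i,j:\,i\ne j}p_i\sqrt{\lambda_{ij}}\ \le\ \Big(\sum_{i,j:\,i\ne j}\lambda_{ij}\Big)^{1/2}.
\]
\end{lemma}

For an arbitrary distribution $p$, this inequality can fail by a factor $\sqrt{d-1}$. To use it, we need a potential whose second derivative is of the order of the square root of its first derivative. This singles out the cubic potential and leads to Algorithm~\ref{alg:cubic}.

\begin{algorithm}[t]
\caption{Cubic Potential with Drift}\label{alg:cubic}
\textbf{Initialize:} $\alpha=1/(2\sqrt T)$.

\For{$t=1,\dots,T$}{
Set $\lambda_{t,ij}=(R_{t-1,ij}-\alpha t)_+^2$ for $i\ne j$.

Choose $p_t$ stationary for $\lambda_t$, play $x_t$, and observe $\ell_t$.
}
\end{algorithm}

\begin{theorem}\label{thm:cubic}
If $d\le\sqrt T$, then Algorithm~\ref{alg:cubic} guarantees $\E[\Int]\le2\sqrt T$. If $d>\sqrt T$, then round-robin guarantees the same bound.
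\end{theorem}

The short proof is in Appendix~\ref{app:internal}. In one round, stationarity cancels the first-order change of the potential, and Lemma~\ref{lem:flow} bounds the second-order change by $3(\sum\lambda_{t,ij})^{1/2}$. The drift removes $3\alpha\sum\lambda_{t,ij}$, so the two together add at most $3/(4\alpha)$, whatever $d$ is. An instance with two good experts gives a matching lower bound, which for long horizons is that of \citet{stoltz2005}.

\begin{theorem}\label{thm:minimax}
For all $T\ge d$, we have $\frac1{56}\min\{T/d,\sqrt T\}\le V_1(d,T)\le2\min\{T/d,\sqrt T\}$.
\end{theorem}

\section{Adapting to the Comparator via a Self-Generated Prior}\label{sec:prior}

Theorem~\ref{thm:cubic} gives only $2k\sqrt T$ for $k$ moved experts, and only $2d\sqrt T$ for external regret. To handle all comparators together we follow \citet{hait2025}: we run learners over transformations at geometrically spaced learning rates, add up their proposals, and compute one stationary distribution. Algorithm~\ref{alg:main} has two kinds of weights at each scale $h$. The weights $q^h$ are their exponential weights with prior $\pi$, left unnormalized. The weights $w^h$ on single swaps have three further ingredients.

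\paragraph{Prior deposited online}
In round $t$, the swap $i\to j$ receives additional prior mass $x_{t,i}p_{t,j}/T$. The deposits total at most one, and they go to swaps between experts that the learner actually plays.

\paragraph{Bonus for rarely played targets}
A swap into a rarely played expert $j$ receives almost no deposit. We compensate by lowering the loss of $j$ by a bonus $v_{t,j}=\min\{\rho,(Tp_{t,j})^{-1/2}\}$. By \eqref{eq:stat}, the bonus does not change the expected total weight, even though it depends on $p_t$. This is the use of stationarity that underlies Lemma~\ref{lem:flow}, and it requires that all learners be mixed before the stationary distribution is computed. The cap $\rho$ limits what the bonus costs the weights $q^h$.

\paragraph{Weight-dependent learning rates}
A swap of weight $w$ learns at rate $\gamma_h(w)/4$, where
\[
\gamma_h(w)=\min\big\{\rho,\ \max\{\eta_h,\ (T^2w)^{-1/4}\}\big\},\qquad \eta_h=2^h/\sqrt T .
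\]
A tiny weight can therefore grow without much regret being accumulated. The second-order error of such a large rate is paid by the bonus when $p_{t,j}$ is small, and by the deposit when $p_{t,j}$ is large.

\begin{algorithm}[t]
\caption{Multiplicative Weights with a Self-Generated Prior}\label{alg:main}
\KwIn{cap $\rho\in(0,1]$.}
\textbf{Initialize:} for $h=0,\dots,\lfloor\log_4T\rfloor$, set $q^h_1=\pi$ and $w^h_{1,ij}=d^{-2}$ for $i\ne j$.

\For{$t=1,\dots,T$}{
For $i\ne j$, set $\lambda_{t,ij}=\sum_h2^{-h-1}\big(\gamma_h(w^h_{t,ij})\,w^h_{t,ij}+\eta_h\sum_{\phi:\phi(i)=j}q^h_t(\phi)\big)$.

Choose $p_t$ stationary for $\lambda_t$, play $x_t$, and observe $\ell_t$.

Set $v_{t,j}=\min\{\rho,(Tp_{t,j})^{-1/2}\}$ and $u_{t,ij}=r_{t,ij}+x_{t,i}v_{t,j}-p_{t,i}v_{t,i}$.

Update $w^h_{t+1,ij}=w^h_{t,ij}\big(1+\frac14\gamma_h(w^h_{t,ij})\,u_{t,ij}\big)+x_{t,i}p_{t,j}/T$.

Update $q^h_{t+1}(\phi)=q^h_t(\phi)\exp\big(\frac14\eta_h(r_t(\phi)-\rho-\eta_h)\big)$.
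}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any $\rho,\delta\in(0,1]$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} guarantees both
\begin{align}
\Reg(\phi)&=\order\Big(\sqrt{k_\phi T\log(2k_\phi/\delta)}+\frac{k_\phi\log(d/\delta)}{\rho}\Big),\label{eq:sparse}\\
\Reg(\phi)&=\order\Big(\sqrt{T\big(c_\phi\log d+\log(1/\delta)\big)}+\rho T\Big)\label{eq:dense}
\end{align}
for every $\phi$ other than the identity. In the mixed model, both bounds hold surely with $\delta=1$.
\end{theorem}

The algorithm does not depend on $\delta$, so integrating the tails bounds $\E[\Reg_k]$ and $\E[\Ext]$ by the corresponding expressions with $\delta=1$. The choice $\rho=\min\{1,\sqrt{(\log d)/T}\}$ recovers the bound of \citet{hait2025}. The choice $\rho=1$ gives $\order(\sqrt{kT\log(2k)}+k\log d)$ for all $k$ at once. Its second term is dominated by the first whenever the first is below the round-robin bound $kT/d$. We also prove a matching lower bound.

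\begin{theorem}\label{thm:sparse}
In the sampled model, for all $k\in[d]$ and $T\ge d\log(2d)$,
\[
V_k(d,T)=\Theta\Big(\min\big\{kT/d,\ \sqrt{kT\log(2k)}\big\}\Big).
\]
The upper bound holds in the mixed model as well.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:prior}.

\paragraph{Efficient implementation}
Up to a known scalar, $q_t^h(\phi)$ equals $\pi(\phi)\prod_i\exp(\eta_hR_{t-1,i\phi(i)}/4)$, which is a sum of $d+1$ product measures. All its marginals can thus be computed with $\order(d^3)$ operations, as in the kernelized method of \citet{farina2022} and \citet{hait2025}. A round takes $\order(d^3\log(2T))$ arithmetic operations in total.

\section{The Trade-off between Internal and External Regret}\label{sec:tradeoff}

The two bounds of Theorem~\ref{thm:main} pull $\rho$ in opposite directions. Every algorithm faces the same conflict.

\begin{theorem}\label{thm:tradeoff}
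Let $d\ge4$, $T\ge(\log_2d)^2$ and $X\ge\sqrt T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $X\le\sqrt{T\log d}$, then Algorithm~\ref{alg:main} with $\rho=(\log d)/X$ guarantees $\E[\Int]=\order(X)$ and $\E[\Ext]=\order\big(\frac{T\log d}{X}\big)$.
\item Any learner with $\E[\Int]\le X$ on every fixed loss sequence has $\E[\Ext]=\Omega\big(\frac{T\log d}{X}\big)$ on some fixed loss sequence.
\end{enumerate}
\end{theorem}

In particular, optimal internal regret forces external regret $\Omega(\sqrt T\log d)$, and optimal external regret forces internal regret $\Omega(\sqrt{T\log d})$.

The proof of (b), in Appendix~\ref{app:tradeoff}, uses a large pool of noisy experts and a small binary tree of slightly better ones. Time is divided into $K=\Theta(T\log d/X^2)$ phases, and one root-to-leaf path is good in each phase. The learner cannot play an inner node of this path often, because she would regret not playing one of its children. She cannot play the leaf often either, because some pool expert would beat it by luck within a single phase. She therefore spends most of her time off the path and falls behind the root.

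\section{Applications to Games}\label{sec:games}

Consider a game with $N$ players, each with at most $d$ actions, in which player $n$ has loss $\ell^{(n)}(\mathbf a)\in[0,1]$ at the action profile $\mathbf a$.

\begin{definition}[\citealp{hart2000}]
A distribution over profiles is a \emph{pairwise $\eps$-correlated equilibrium} if $\E\big[\mathbf 1\{a_n=i\}\,(\ell^{(n)}(\mathbf a)-\ell^{(n)}(j,\mathbf a_{-n}))\big]\le\eps$ for every player $n$ and all her actions $i,j$.
\end{definition}

For $\eps=0$ this is a correlated equilibrium. For $\eps>0$ it is weaker than the version that allows arbitrary transformations. In the dynamics below, players sample their actions independently given the past, and player $n$ observes only her own loss vector $\ell^{(n)}(\cdot,\mathbf a_{t,-n})$.

\begin{theorem}\label{thm:games}
Let $\eps,\delta\in(0,1)$ and $T\ge C\log(2N/\delta)/\eps^2$ for a sufficiently large absolute constant $C$. Suppose that players with at most $\sqrt T$ actions run Algorithm~\ref{alg:main} with $\rho=1$, and that the others use round-robin. With probability at least $1-\delta$, the uniform distribution over $\mathbf a_1,\dots,\mathbf a_T$ is a pairwise $\eps$-correlated equilibrium.
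\end{theorem}

Thus every finite game has such an equilibrium supported on $\order(\log(2N)/\eps^2)$ profiles. The classical regret bound, even when combined with round-robin, needs an additional $\log(\min\{d,1/\eps\})/\eps^2$ term. See Appendix~\ref{app:games} for the proof.

\section{Conclusion and Future Directions}

The minimax internal regret does not grow with the number of experts. The familiar factor $\sqrt{\log d}$ is the cost of keeping external regret optimal at the same time. Our lower bound for growing $k$ uses sampled actions, and we make no claim that the factor $\sqrt{\log(2k)}$ is needed for mixed strategies. It would be interesting to find the frontier between $\Reg_k$ and external regret for every $k$. The constants in our lower bounds are also far from optimized.

\appendix

\section{Omitted Details in Section~\ref{sec:internal}}\label{app:internal}

In the appendices, $\sum_{ij}$ ranges over ordered pairs with $i\ne j$.

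\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $S$ be the support of $p$. If $j\notin S$, stationarity gives $p_i\lambda_{ij}=0$ for all $i\ne j$, so only pairs with $j\in S$ contribute to the left-hand side. If $j\in S$, it gives $\sum_{i:i\ne j}p_i\lambda_{ij}/p_j=\sum_{i:i\ne j}\lambda_{ji}$. By Cauchy--Schwarz,
\[
\sum_{ij:\,j\in S}p_i\sqrt{\lambda_{ij}}
\le\Big(\sum_{ij}p_ip_j\Big)^{1/2}\Big(\sum_{ij:\,j\in S}\frac{p_i\lambda_{ij}}{p_j}\Big)^{1/2}
\le\Big(\sum_{ij}\lambda_{ij}\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
If $d>\sqrt T$, then $\lceil T/d\rceil\le2\sqrt T$. Suppose that $d\le\sqrt T$, and define
\[
\Psi_t=\sum_{ij}(R_{t,ij}-\alpha t)_+^3 .
\]
Fix $t$, and let $Y_{ij}=(R_{t-1,ij}-\alpha t)_+$ and $\|Y\|^2=\sum_{ij}Y_{ij}^2$. The function $y\mapsto y_+^3$ has a $6$-Lipschitz second derivative, so
\[
(y+r)_+^3\le y_+^3+3y_+^2r+3y_+r^2+|r|^3\qquad\text{for all }y,r\in\R.
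\]
Apply this with $y=R_{t-1,ij}-\alpha t$ and $r=r_{t,ij}$, sum over pairs, and take $\E_t$. The linear terms sum to zero by \eqref{eq:stat}. Both $\E_t[r_{t,ij}^2]$ and $\E_t[|r_{t,ij}|^3]$ are at most $p_{t,i}$. By Lemma~\ref{lem:flow},
\[
\E_t[\Psi_t]\le\sum_{ij}Y_{ij}^3+3\sum_{ij}p_{t,i}Y_{ij}+d\le\sum_{ij}Y_{ij}^3+3\|Y\|+d .
\]
Convexity gives $(y+\alpha)_+^3\ge y_+^3+3\alpha y_+^2$, and hence $\Psi_{t-1}\ge\sum_{ij}Y_{ij}^3+3\alpha\|Y\|^2$. Therefore
\[
\E_t[\Psi_t]-\Psi_{t-1}\le3\|Y\|-3\alpha\|Y\|^2+d\le\frac3{4\alpha}+d\le\frac52\sqrt T .
\]
Since $\Psi_0=0$ and $\Int\le\alpha T+\Psi_T^{1/3}$, Jensen's inequality gives $\E[\Int]\le\big(\frac12+(\frac52)^{1/3}\big)\sqrt T\le2\sqrt T$.
\end{proof}

Two of our lower bounds use the following standard moment estimate.

\begin{lemma}\label{lem:anti}
Let $a_1,\dots,a_n\in[0,1]$ be random variables, and let each $\sigma_t$ be a random sign independent of $(a_1,\dots,a_t,\sigma_1,\dots,\sigma_{t-1})$. Put $M=\sum_ta_t\sigma_t$ and $\mu=\frac1n\E\sum_ta_t$. Then $\E|M|\ge\mu^3\sqrt{n/3}$.
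\end{lemma}

\begin{proof}
We have $\E M^2=\E\sum_ta_t^2\ge n\mu^2$. Adding the $t$-th term increases the fourth moment of the partial sum by at most $6(t-1)+1$, so $\E M^4\le3n^2$. The claim follows from H\"older's inequality $\E M^2\le(\E|M|)^{2/3}(\E M^4)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:cubic} and $\lceil T/d\rceil\le2T/d$. For the lower bound, take independent random signs $\sigma_t$, and let $\ell_{t,1}=(1+\sigma_t)/4$, $\ell_{t,2}=(1-\sigma_t)/4$, and $\ell_{t,i}=1$ for $i\ge3$. Let $a_t=x_{t,1}+x_{t,2}$.

If $\E\sum_ta_t<T/2$, some $i\ge3$ has $\E\sum_tx_{t,i}\ge T/(2d)$, and so $\E[R_{T,i1}]\ge T/(4d)$. Otherwise, since $R_{T,12}$ and $R_{T,21}$ have mean zero, Lemma~\ref{lem:anti} gives
\[
\E\max\{R_{T,12},R_{T,21}\}=\tfrac12\E|R_{T,12}-R_{T,21}|=\tfrac14\E\Big|\sum_ta_t\sigma_t\Big|\ge\tfrac1{32}\sqrt{T/3}\ge\tfrac1{56}\sqrt T.\qedhere
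\]
\end{proof}

\section{Omitted Details in Section~\ref{sec:prior}}\label{app:prior}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the inequalities
\begin{equation}\label{eq:elem}
e^{z-z^2}\le1+z\qquad\text{and}\qquad e^z\le1+z+z^2\qquad\text{for }|z|\le1/2 .
\end{equation}
Since $|u_{t,ij}|\le2$ and $\gamma_h\le1$, all weights stay positive. Hence all rates are positive and $p_t$ has full support. The first lemma controls the total weight
\[
Z_t=\sum_h2^{-h-1}\Big(\sum_{ij}w^h_{t,ij}+\sum_\phi q^h_t(\phi)\Big).
\]

\begin{lemma}\label{lem:total}
We have $\E[Z_{T+1}]\le3$. In the mixed model, $Z_{T+1}\le3$ surely.
\end{lemma}

\begin{proof}
Let $u_t(\phi)=\sum_{i:\phi(i)\ne i}u_{t,i\phi(i)}$. The bonuses lie in $[0,\rho]$, and $x_t$ and $p_t$ are distributions. Thus $|u_t(\phi)-r_t(\phi)|\le\rho$ and $|u_t(\phi)|\le2$. The number $z=\eta_hu_t(\phi)/4$ therefore satisfies $|z|\le1/2$ and $z-z^2\ge\frac14\eta_h(r_t(\phi)-\rho-\eta_h)$. By \eqref{eq:elem},
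\[
q^h_{t+1}(\phi)\le q_t^h(\phi)\big(1+\tfrac14\eta_hu_t(\phi)\big).
\]
Summing the updates of all weights and using the definition of $\lambda_t$ gives
\[
Z_{t+1}\le Z_t+\frac14\sum_{ij}\lambda_{t,ij}u_{t,ij}+\frac1T .
\]
Now $\E_t[u_{t,ij}]=p_{t,i}(y_i-y_j)$ for $y=\ell_t-v_t$. By \eqref{eq:stat}, the middle term has conditional mean zero, and it equals zero in the mixed model. Finally, $Z_1\le2$.
\end{proof}

The second lemma shows that a swap with large regret must have large weight.

\begin{lemma}\label{lem:pair}
Fix $h$, $i\ne j$ and $W\ge1$. Whenever $w^h_{T+1,ij}\le W$, we have
\[
R_{T,ij}\le\frac{4\log(d^2W)}{\rho}+\frac{16+4\log(16^hW)}{\eta_h}+\eta_h\sum_tx_{t,i}+2\sum_t\sqrt{p_{t,i}/T}.
\]
\end{lemma}

\begin{proof}
Fix a round $t$. Write $w$ and $w'$ for the weight before and after the update, and abbreviate
\[
\eta=\eta_h,\quad\gamma=\gamma_h(w),\quad\theta=\gamma/4,\quad x=x_{t,i},\quad r=r_{t,ij},\quad\kappa=p_{t,i}v_{t,i},\quad u=r+xv_{t,j}-\kappa .
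\]
We claim that
\begin{equation}\label{eq:step}
\theta^{-1}\log(w'/w)\ge r-\eta x-2\kappa .
\end{equation}
If $x=0$, then $r=0$ and $w'/w=1-\theta\kappa\ge e^{-2\theta\kappa}$, as required. If $x>0$, then $x\in\{p_{t,i},1\}$, so $\kappa\le x$. Hence $|u|\le2x$ and $u^2\le4x$. There are two cases.

\emph{Case 1: $\gamma\le\max\{\eta,v_{t,j}\}$.} Dropping the deposit and using \eqref{eq:elem},
\[
\theta^{-1}\log(w'/w)\ge u-\theta u^2\ge r-\kappa+x(v_{t,j}-\gamma)\ge r-\kappa-\eta x .
\]

\emph{Case 2: $\gamma>\max\{\eta,v_{t,j}\}$.} Since $\gamma>\eta$, the definition of $\gamma_h$ gives $\gamma\le(T^2w)^{-1/4}$, that is, $1/w\ge T^2\gamma^4$. Since $v_{t,j}<\gamma\le\rho$, we have $v_{t,j}=(Tp_{t,j})^{-1/2}$, and so $p_{t,j}>1/(T\gamma^2)$. Consequently
\[
\frac{xp_{t,j}}{Tw}\ge x\gamma^2\ge\theta^2u^2,\qquad\text{and}\qquad\frac{w'}{w}\ge1+\theta u+\theta^2u^2\ge e^{\theta u}.
\]
As $u\ge r-\kappa$, this completes the proof of \eqref{eq:step}.

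Define the increasing function $G(y)=\int_{d^{-2}}^{y}\frac{4\,ds}{s\gamma_h(s)}$ for $y>0$. Because $\gamma_h$ is nonincreasing,
\[
G(w')-G(w)\ge\frac{4}{\gamma_h(w)}\log\frac{w'}{w},
\]
both when $w'\ge w$ and when $w'<w$. Sum \eqref{eq:step} over $t$, and use $G(d^{-2})=0$ and $\kappa\le\sqrt{p_{t,i}/T}$, to get
\[
R_{T,ij}\le G(W)+\eta\sum_tx_{t,i}+2\sum_t\sqrt{p_{t,i}/T}.
\]
It remains to bound $G(W)$. We have $1/\gamma_h(s)\le1/\rho+\min\{(T^2s)^{1/4},1/\eta\}$, and the two terms in the minimum are equal at $s=16^{-h}$. Therefore
\[
\frac{G(W)}4\le\frac{\log(d^2W)}\rho+\int_0^{16^{-h}}\frac{(T^2s)^{1/4}}s\,ds+\int_{16^{-h}}^W\frac{ds}{\eta s}
=\frac{\log(d^2W)}\rho+\frac{4+\log(16^hW)}\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:total} and Markov's inequality, $Z_{T+1}\le3/\delta$ with probability at least $1-\delta$. In the mixed model this holds surely with $\delta=1$. On this event, every final weight at scale $h$ is at most $W_h=6\cdot2^h/\delta$.

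For \eqref{eq:sparse}, let $k=k_\phi$ and $A=2k\log(2k/\delta)\ge1$. If $A>T$, the bound follows from $\Reg(\phi)\le T$. Otherwise there is a scale $h$ with $4^h\le A<4^{h+1}$. It satisfies $\eta_h=\Theta(\sqrt{A/T})$ and $\log(16^hW_h)=\order(\log(2k/\delta))$. Sum Lemma~\ref{lem:pair} over the $k$ pairs $(i,\phi(i))$ with $\phi(i)\ne i$. Over these $i$, we have $\sum_ix_{t,i}\le1$ and $\sum_i\sqrt{p_{t,i}}\le\sqrt k$. Hence
\[
\Reg(\phi)\le\order\Big(\frac{k\log(d/\delta)}\rho+\frac A{\eta_h}\Big)+\eta_hT+2\sqrt{kT}
=\order\Big(\frac{k\log(d/\delta)}\rho+\sqrt{AT}\Big).
\]

For \eqref{eq:dense}, let $A=c_\phi\log d+\log(2/\delta)\ge1$. Again we may assume $A\le T$ and choose $h$ with $4^h\le A<4^{h+1}$. The inequality $q^h_{T+1}(\phi)\le W_h$ and \eqref{eq:prior} give
\[
\Reg(\phi)\le(\rho+\eta_h)T+\frac4{\eta_h}\log\frac{W_h}{\pi(\phi)}=\rho T+\order(\sqrt{AT}).\qedhere
\]
\end{proof}

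\subsection{Proof of Theorem~\ref{thm:sparse}}

\paragraph{Upper bound}
If $kT/d\le\sqrt{kT\log(2k)}$, use round-robin. Otherwise $T>d^2\log(2k)/k$, so $\sqrt{kT\log(2k)}>d\log(2k)$. Since $k\log d\le k\log k+d=\order(d\log(2k))$, the bound \eqref{eq:sparse} with $\rho=1$ gives $\E[\Reg_k]=\order(\sqrt{kT\log(2k)})$.

\paragraph{The instance for the lower bound}
As $V_k\ge V_1$, Theorem~\ref{thm:minimax} lets us assume that $k$ exceeds a large absolute constant. Put
\[
n=\lceil4T/k\rceil,\qquad n_0=\lceil T/(4k)\rceil,\qquad b=\lfloor(\log k)/8\rfloor,\qquad a=\sqrt{bn}/14 .
\]
The assumption on $T$ gives $b\le n_0\le n\le5T/k\le20n_0$, and thus $a\le n$.

An expert in $[k]$ is \emph{live} until it has been sampled $n$ times. The other experts are never live. In round $t$, a live expert $j$ has loss $(1-\sigma_{t,j})/4$, where $\sigma_t$ is a fresh vector of $k$ independent random signs. All other losses are $1$. Let $J$ be the set of experts still live at the end. At most $T/n$ experts stop being live, so $|J|\ge3k/4$.

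Let $N_i$ and $O_i$ count the rounds in which $i$ is sampled while live and while not live, respectively. The vector $\sigma_t$ is independent of $I_t$ and the past. We therefore obtain the same joint law by drawing $n$ sign vectors in advance for each $i\in[k]$, and using the $s$-th of them in the round of the $s$-th live sample of $i$. Let $S_{ij}(s)$ be the sum of the $j$-th coordinates of the first $s$ of these vectors. The $k^2$ walks $S_{ij}$ are independent. For $i\in[k]$ and $j\in J\setminus\{i\}$,
\begin{equation}\label{eq:walk}
R_{T,ij}\ge\tfrac14\big(S_{ij}(N_i)-S_{ii}(N_i)\big)+\tfrac12O_i .
\end{equation}

\paragraph{Most experts have a good replacement}
Call $i\in[k]$ \emph{covered} if some $j\in J\setminus\{i\}$ satisfies $S_{ij}(s)-S_{ii}(s)\ge a$ for all $n_0\le s\le n$. We show that with probability at least $1/2$, at most $k/40$ experts are uncovered.

Let $l=\lfloor n_0/b\rfloor\ge n/(40b)$. Call a pair $i\ne j$ \emph{good} if $S_{ij}$ gains at least $\sqrt l/2$ in each of its first $b$ blocks of length $l$, and afterwards stays within $2\sqrt n$ of $S_{ij}(bl)$ up to time $n$. By the Paley--Zygmund inequality and symmetry, each block succeeds with probability at least $3/32$. By Kolmogorov's inequality, the last condition has probability at least $3/4$. Pairs are thus good independently, each with probability at least $\frac34(3/32)^b\ge k^{-1/2}$. A good pair satisfies $S_{ij}(s)\ge\sqrt{bn}/13-2\sqrt n$ for $n_0\le s\le n$.

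The probability that there are $A,B\subseteq[k]$ with $|A|\ge k/80$, $|B|\ge3k/4$ and no good pair in $A\times B$ is at most
\[
4^k\exp\Big(-k^{-1/2}\cdot\frac k{80}\Big(\frac{3k}4-1\Big)\Big)\le\frac1{10}.
\]
Outside this event, whatever $J$ is, all but at most $k/80$ experts $i$ form a good pair with some $j\in J$. Next, $\Pr[\max_{s\le n}S_{ii}(s)>20\sqrt n]\le1/400$ by Kolmogorov's inequality. By Markov's inequality, with probability at least $4/5$ this happens for at most $k/80$ experts. Since $\sqrt{bn}/13-22\sqrt n\ge a$ for large $k$, the claim follows.

\paragraph{Regret on this event}
Suppose first that experts outside $[k]$ are sampled at least $T/4$ times. The $\min\{k,d-k\}$ most sampled of them account for at least $kT/(4d)$ rounds. Moving them to an expert of $J$ shows that $\Reg_k\ge kT/(8d)$.

Otherwise, let $H=\{i\in[k]:N_i\ge n_0\}$. Each expert in $[k]\setminus H$ is sampled fewer than $T/(4k)$ times, so $\sum_{i\in H}(N_i+O_i)\ge T/2$. Write $R_i^*=\max_{j\in[d]}R_{T,ij}\ge0$. If $i\in H$ is covered, \eqref{eq:walk} gives
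\[
R_i^*\ge\frac a4+\frac{O_i}2\ge\frac a{4n}(N_i+O_i).
\]
If it is uncovered, \eqref{eq:walk} still gives $R_i^*\ge\frac12(O_i-n)_+\ge\frac a{4n}(N_i+O_i-2n)$. Hence
\[
\Reg_k\ge\sum_{i\in H}R_i^*\ge\frac a{4n}\Big(\frac T2-\frac{2nk}{40}\Big)\ge\frac{aT}{16n}\ge\frac{ak}{80}=\Omega\big(\sqrt{kT\log k}\big).
\]
The event has probability at least $1/2$ and $\Reg_k\ge0$ always, so the lower bound follows. \qed

\section{Omitted Details in Section~\ref{sec:tradeoff}}\label{app:tradeoff}

We prove Theorem~\ref{thm:tradeoff}. In part (a), $\rho\le1$ because $X\ge\sqrt T\ge\log d$. By \eqref{eq:sparse}, $\E[\Int]=\order(\sqrt T+X)$. By \eqref{eq:dense}, $\E[\Ext]=\order\big(\sqrt{T\log d}+\frac{T\log d}{X}\big)$. In the stated range of $X$, the second term dominates in both bounds.

For part (b), note first that we may replace all losses after a fixed time by zero. The hypothesis therefore implies, for any loss sequence drawn independently of the learner,
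\begin{equation}\label{eq:stop}
\E\Big[\max_{i,j}R_{t,ij}\Big]\le X\qquad\text{for every fixed }t\le T.
\end{equation}
Set
\[
b=\lfloor\log_2d\rfloor-1,\qquad n=\big\lceil(2^{28}X/b)^2\big\rceil,\qquad g=2^{-15}/\sqrt n .
\]
Then $b=\Theta(\log d)$ and $X\le2^{-28}b\sqrt n$. Since $X\ge\sqrt T\ge b$, we also have $\sqrt n=\order(X/b)$.

\paragraph{The pool}
We label $2^b\le d/2$ of the experts by vectors $z\in\{-1,1\}^b$. Each round $t$ that we use has a \emph{stage index} $s(t)\in[b]$ and an independent random sign $\sigma_t$. The pool expert $z$ has loss $\frac12+\frac14z_{s(t)}\sigma_t$. Unused rounds come last and have zero losses.

Suppose that $bn>T$. Use $b$ stages of length $\lfloor T/b\rfloor$, and give all experts outside the pool loss $1/2$. The learner's expected loss is $1/2$ in each used round. Lemma~\ref{lem:anti} with $a_t=1$ gives $\E[\Ext]\ge\frac b4\sqrt{\lfloor T/b\rfloor/3}=\Omega(\sqrt{Tb})$. This is $\Omega(Tb/X)$, because $bn>T$ implies $X=\Omega(\sqrt{Tb})$. From now on, assume $bn\le T$.

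\paragraph{The tree}
Let $K$ be the largest power of two with $T'=Kbn\le T$, so that $T'\ge T/2$. Divide the first $T'$ rounds into $K$ consecutive phases. Divide each phase into $b$ consecutive stages of length $n$, with indices $1,\dots,b$.

We have $K\le T/(bn)\le Tb/X^2\le b$, so $2K-1\le2^b\le d/2$. We can thus identify $2K-1$ experts outside the pool with the nodes of a complete binary tree whose leaves, from left to right, correspond to the phases. A node is \emph{active} during the phases of the leaves in its subtree. An active node of height $h$, where leaves have height $0$, has loss
\[
\frac12-g_h,\qquad\text{where}\quad g_h=g\Big(1+\frac1{h+1}\Big)\in(g,2g].
\]
Inactive nodes and all remaining experts have loss $1/2$. The \emph{mass} of expert $i$ on a set of rounds is the expected sum of $x_{t,i}$ over those rounds.

\begin{lemma}\label{lem:inner}
The total mass of inner nodes on their active rounds is at most $T'/8$.
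\end{lemma}

\begin{proof}
Let $i$ be a node of height $h\ge1$ with left and right children $i'$ and $i''$. Let $m'$ and $m''$ be the masses of $i$ on the first and second halves of its active interval, and put $\Delta=g_{h-1}-g_h=g/(h(h+1))$. The three nodes have equal losses before this interval. Apply \eqref{eq:stop} to the pair $(i,i')$ at the midpoint of the interval, and to $(i,i'')$ at its end. This gives
\[
\Delta m'\le X\qquad\text{and}\qquad\Delta m''-g_hm'\le X .
\]
Hence $m'+m''\le2X/\Delta+2gX/\Delta^2\le4Xh^2(h+1)^2/g$. There are $K2^{-h}$ nodes of height $h$, and $\sum_{h\ge1}2^{-h}h^2(h+1)^2=208$. The total is therefore at most
\[
832KX/g\le832\cdot2^{-13}Kbn\le T'/8.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:leaves}
The total mass of leaves on their active rounds is at most $T'/8$.
\end{lemma}

\begin{proof}
Fix a leaf $i$, and let $\tau$ be the last round of its phase. Let $M_s$ be the sum of $x_{t,i}\sigma_t$ over stage $s$ of this phase, and let $n\mu_{i,s}$ be the mass of $i$ on that stage. Let $A_s$ be the sum of $x_{t,i}\sigma_t$ over stage $s$ of all earlier phases. Maximizing over the pool gives
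\[
\max_zR_{\tau,iz}\ge\frac14\sum_{s=1}^b|A_s+M_s|-2gbn .
\]
Since $\E[M_s\mid A_s]=0$, we have $\E|A_s|\le\E|A_s+M_s|$. The triangle inequality then gives $\E|M_s|\le2\E|A_s+M_s|$. By \eqref{eq:stop} and Lemma~\ref{lem:anti},
\[
X\ge\frac18\sqrt{n/3}\,\sum_{s=1}^b\mu_{i,s}^3-2^{-14}b\sqrt n .
\]
Let $\mu$ be the average of $\mu_{i,s}$ over all leaves and stages, so that the total mass in question is $\mu T'$. Averaging over leaves and applying Jensen's inequality yields
\[
X\ge\Big(\frac{\mu^3}{8\sqrt3}-2^{-14}\Big)b\sqrt n .
\]
If $\mu\ge1/8$, the right-hand side exceeds $2^{-14}b\sqrt n$. This contradicts $X\le2^{-28}b\sqrt n$.
\end{proof}

By Lemmas~\ref{lem:inner} and~\ref{lem:leaves}, active nodes receive total mass at most $T'/4$. Every other play has conditional expected loss $1/2$, so the learner's expected loss is at least $T'/2-2g\cdot T'/4$. The root is always active and has total loss at most $T'/2-gT'$. Therefore
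\[
\E[\Ext]\ge\frac{gT'}2\ge\frac{2^{-17}T}{\sqrt n}=\Omega\Big(\frac{T\log d}X\Big).
\]
In both this case and the case $bn>T$, some realization of the signs gives a fixed loss sequence with at least the average regret. \qed

\section{Omitted Details in Section~\ref{sec:games}}\label{app:games}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Players with one action have no regret. Every other player faces the sampled model, because given the past, her action is independent of her current loss vector. A round-robin player has $\Int\le2\sqrt T$. For a player with $d_n\le\sqrt T$ actions, \eqref{eq:sparse} gives, with probability at least $1-\delta/N$,
\[
\Int=\order\Big(\sqrt{T\log(2N/\delta)}+\log d_n+\log(N/\delta)\Big)=\order\Big(\sqrt{T\log(2N/\delta)}\Big).
\]
Here we used $\log d_n\le\sqrt T$ and $\log(N/\delta)\le T$. For $C$ large enough, a union bound shows that all players have $\Int\le\eps T$ with probability at least $1-\delta$. Under the uniform distribution over $\mathbf a_1,\dots,\mathbf a_T$, the gain of player $n$ from replacing $i$ by $j$ is exactly her $R_{T,ij}/T$, which is then at most $\eps$.
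\end{proof}

\end{document}
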